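# Graph-Localized Coverage without Fixing the Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-localized conformal prediction controls coverage near every point in the embedding space of one frozen graph encoder. It promises nothing about the neighborhoods of a different encoder. We show that on a graph the encoder need not be fixed, because different queries read the same nodes.

For edge prediction, we give a deterministic polynomial-time procedure that is calibrated simultaneously for all unit-norm node embeddings of any dimension, including embeddings chosen after the labels are seen. For an RBF kernel of fixed bandwidth, $N$ distinct queries and embeddings that stay fixed over time, its local gap is $O(N^{-1}\sum_v\sqrt{d_v})$, where $d_v$ counts the queries at node $v$. On every such stream, no choice of prediction sets improves on this by more than a constant factor. Embeddings recomputed on the growing graph by a Lipschitz mean-aggregation network of fixed depth cost only logarithmic factors.

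For node classification with $O(N)$ nodes, at least $\Delta$ neighbors per query, and encoders that average arbitrary bounded static messages, we obtain gap $O(\Delta^{-1/2}+\sqrt{\log N/N})$ without a bound on running time. The exponent of $\Delta$ is optimal. Polynomial time suffices for a vanishing gap when $\Delta=N^{1-o(1)}$. Under a sparse noisy parity hypothesis, it does not suffice at any smaller exponent for procedures with vanishing average excess pinball loss.

All our upper bounds are pathwise. Our procedures add at most $1$ to the total pinball loss of any base method.

## 1 Introduction

Conformal prediction (CP) turns the output of a graph neural network (GNN) into a prediction set. Online CP keeps the long-run error rate of these sets at a target level without distributional assumptions (Gibbs & Candès, 2021). The errors may still concentrate on particular nodes or edges. To prevent this, Xu, Lu & Giannakis (2026) introduced GLocalCP, which shares coverage feedback through a kernel on GNN embeddings. They proved an $O(N^{-1/2})$ bound on the coverage gap around every point of the embedding space.

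That bound is tied to the embedding used for calibration. Suppose the frozen GNN sends two communities to the same point, queries alternate between them, and their scores are $1/4$ and $3/4$. For a target $\alpha<1/2$ and a small step size, the threshold settles near $3/4$. The reported local gap tends to zero, while the two communities have miscoverage $0$ and $2\alpha$. A retrained encoder, or an auditor with an extra node attribute, would expose the failure.

One would therefore like local coverage for every encoder at once. For unrelated observations this is impossible, since an encoder can separate the covered queries from the missed ones. On a graph, however, a node's embedding enters many queries and cannot be fitted to each separately. We determine how much coverage this constraint allows, and when it can be obtained efficiently. We call the resulting procedure **EFreeCP** (encoder-free CP).

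Our contributions are threefold.

- **Edges.** We obtain local coverage for all encoders in polynomial time, with a bound that depends on how far embeddings move but not on their dimension or parameter count. For static encoders, distinct queries and fixed bandwidth, the bound is optimal up to a constant on every stream (Theorems 4.1 and 4.2).
- **Nodes.** For encoders whose last layer is linear in a neighborhood mean, we obtain a dimension-free bound that is optimal for static messages on a family of graphs (Theorem 4.5).
- **Computation.** Under a sparse noisy parity hypothesis, we locate the degree at which the node guarantee becomes attainable in polynomial time with small excess loss (Theorems 5.1 and 5.2).

## 2 Problem Formulation and Preliminaries

A graph $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ grows over a known horizon $N$. Query $n$ *reads* a set $\mathcal N_n$ of nodes. An edge query reads its two distinct endpoints $u_n,v_n$, and a node query reads the current neighbors of the queried node. Let $V$ be the set of nodes ever read, and let $d_v$ be the number of queries that read $v$. Neither is known in advance.

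An **encoder** is any family $x=(x_{v,j})$ of vectors in the unit ball of some $\mathbb R^d$. Here $x_{v,j}$ is the embedding of $v$ when it is read for the $j$th time. We write $x_n(v)$ for the vector read at round $n$. The encoder is never shown to the procedure, and it may depend on the entire transcript. Define

$$
P_v=\sum_{j<d_v}\|x_{v,j+1}-x_{v,j}\|,\qquad L_v=\log_2(2d_v),\qquad w_v=1+L_v^2P_v .
$$

The encoder is *static* if every $P_v=0$.

For **edge queries**, the node embeddings are unit vectors. We use the normalized pair representation of Xu et al. (2026):

$$
z_n=\frac{\psi(x_n(u_n),x_n(v_n))}{\|\psi(x_n(u_n),x_n(v_n))\|},\qquad \psi(x,y)=(x+y,\ |x-y|,\ x\odot y). \tag{1}
$$

For **node queries**, we use

$$
z_n=Ao_n+\frac1{|\mathcal N_n|}\sum_{u\in\mathcal N_n}x_n(u),\qquad \|z_n\|\le1 . \tag{2}
$$

Here $o_n$ is an observed vector of norm at most one, such as the node's features. The matrix $A$ is part of the unknown encoder. Thus (2) is a GraphSAGE layer (Hamilton et al., 2017) before its activation, applied to arbitrary messages. Some restriction on the dependence on the queried node is necessary: the choice $z_n=\pm1$ according to whether query $n$ is missed gives a constant gap.

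### 2.1 Online conformal prediction

At round $n$ the procedure sees the query, scores $s_n(y)\in[0,1]$, and the threshold $\theta_n\in[0,1]$ of an arbitrary base method. The uncertainty-scaled scores of GLocalCP are covered after division by their upper bound. The procedure outputs $\mathcal C_n=\{y:s_n(y)\le t_n\}$ and then observes $S_n=s_n(y_n)$. Its feedback is

$$
\epsilon_n=\mathbb I\{S_n>t_n\}-\alpha,\qquad \alpha\in(0,1).
$$

**Objectives.** Let $k(a,z)=\exp(-\|a-z\|^2/2h^2)$. The local gap under encoder $x$ is

$$
\Gamma_N(x)=\sup_{\|a\|\le1}\Big|\frac1N\sum_{n=1}^N\epsilon_nk(a,z_n)\Big| .
$$

The ratio $\sup_aE_N(a)$ of Xu et al. (2026) divides by $\sum_nk(a,z_n)$ in place of $N$. It therefore lies between $\Gamma_N(x)$ and $e^{2/h^2}\Gamma_N(x)$.

Randomly mixing empty and full sets achieves coverage without using the scores. To exclude this, we also control the excess pinball loss

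$$
\mathrm{Loss}_N=\sum_{n=1}^N\big[\ell(t_n,S_n)-\ell(\theta_n,S_n)\big],\qquad \ell(t,S)=(S-t)_++\alpha(t-S).
$$

Throughout, $C$ is an absolute constant and $b_N=6\sqrt{N\log(N+1)}$. Running times count real arithmetic operations.

**Existing work on localized coverage.** Kernel-based online methods fix their representation beforehand (Zecchin & Simeone, 2024; Xu et al., 2026). Group-conditional methods observe memberships in a given list of groups (Ramalingam et al., 2025; Bharti et al., 2026). The closest result for evolving graphs is that of Dwork et al. (2024). It covers a prescribed reproducing kernel Hilbert space (RKHS), which may contain a finite, pre-specified list of GNNs. Our encoders are neither listed nor observed. Appendix A credits the techniques we build on.

## 3 EFreeCP: Online Calibration by Betting

### 3.1 From Advisers to Thresholds

An *adviser* announces $p_n\in[-1,1]$ before the label is revealed. Let $\pi$ be a prior over advisers. Let $\lambda$ be independent and uniform on $\{2^{-1},\dots,2^{-\lceil\log_2(2N)\rceil}\}$. We set

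$$
Z_n=\prod_{i<n}(1+\lambda\epsilon_ip_i),\qquad t_n=\theta_n+\mathbb E_{\pi,\lambda}[\lambda Z_np_n]. \tag{3}
$$

An adviser that anticipates coverage errors gains wealth $Z_n$, and with it more influence on the threshold.

For a kernel bounded by one on the diagonal, the *kernel adviser* runs projected gradient ascent on the unit ball of its RKHS. It starts from zero, uses step size $N^{-1/2}$, and maximizes the gains $\epsilon_np_n$.

Our prior has four parts of mass $1/4$ each:

1. the constant $+1$;
2. the constant $-1$;
3. the kernel adviser for $k$ on the deployed GNN's embeddings;
4. a task-specific part, described next.

### 3.2 Feedback through Shared Nodes

**Clock features.** Take an orthonormal family consisting of $e_\emptyset$ and one vector $e_I$ for each dyadic interval $I=[2^lm,2^l(m+1))$, with integers $l\ge0$ and $m\ge1$. An integer $j\ge1$ lies in $\kappa(j)=1+\lfloor\log_2j\rfloor$ such intervals. Define the unit vector

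$$
\chi(j)=\frac{e_\emptyset}{\sqrt2}+\frac1{\sqrt{2\kappa(j)}}\sum_{I\ni j}e_I .
$$

**Edge queries.** Give each node two private copies of these coordinates, called left and right. Suppose query $n$ is the $j$th reading of $u_n$ and the $j'$th reading of $v_n$. Let $U_n$ have two columns: $\chi(j)$ in the left copy of $u_n$, and $\chi(j')$ in the right copy of $v_n$. These columns are orthonormal. The task-specific part is the single adviser in Algorithm 1.

> **Algorithm 1: EFreeCP on an edge stream.**
> Keep a matrix $\Sigma_i$ for each level $i\ge0$. It starts as the identity and is extended by the identity when new coordinates appear. For $n=1,\dots,N$:
>
> **S1. Pairwise advice.** Put $i=\lfloor\log_2\min(j,j')\rfloor$ and $M=U_n^\top\Sigma_iU_n$. Clip the eigenvalues of $M$ to $[1,3]$ to obtain $\widehat M$. Announce $p_n=\widehat M_{12}\in[-1,1]$.
>
> **S2. Prediction.** Output the set with threshold (3), and observe $\epsilon_n$.
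>
> **S3. Update.** With $\eta_i=2^{-i/2}/8$ and $E=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, set
> $$\Sigma_i^{-1}\leftarrow\Sigma_i^{-1}+U_n\big(\widehat M^{-1}-\eta_i\epsilon_nE-M^{-1}\big)U_n^\top .$$

Only $O(N)$ coordinates are used, and the update has rank at most two. This adviser therefore needs $O(N^2)$ operations per query.

**Node queries.** Suppose $|\mathcal N_n|\ge\Delta$ for a known $\Delta\ge1$. Let $\chi_{u,n}$ be the clock feature of the current reading of $u$, placed in coordinates private to $u$. Put

$$
\Psi_n=\frac1{\sqrt2}\Big(o_n,\ \frac{\sqrt\Delta}{|\mathcal N_n|}\sum_{u\in\mathcal N_n}\chi_{u,n}\Big),\qquad\text{so that }\|\Psi_n\|\le1 .
$$

The task-specific advisers are

$$
p_n=e^{(\|\Psi_n\|^2-1)/2}\cos(\langle g,\Psi_n\rangle+\beta). \tag{4}
$$

Under the prior, $g$ has independent standard normal coordinates and $\beta$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$. We make no claim about the cost of the resulting integral in (3).

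**Theorem 3.1 (Pathwise marginal calibration and loss).** *For every task-specific part and every stream, $\mathrm{Loss}_N\le1$ and $|\sum_n\epsilon_n|\le b_N$. The deployed GNN's embeddings satisfy $\Gamma_N\le(b_N+\sqrt N)/N$.*

EFreeCP thus retains both rates of GLocalCP up to a factor $\sqrt{\log N}$. All proofs are in Appendix B.

## 4 Beyond a Frozen Encoder: Simultaneous Calibration

### 4.1 Edge Prediction

**Theorem 4.1 (Pathwise calibration for all encoders).** *On every edge stream, Algorithm 1 satisfies, simultaneously for every dimension, encoder and bandwidth,*

$$
\Gamma_N(x)\le\frac{Ce^{7/h^2}}{N}\Big(\sum_{v\in V}w_v\sqrt{d_v}+b_N\Big).
$$

*Moreover, for all node sets $V',V''\subseteq V$,*

$$
\Big|\sum_n\epsilon_n\mathbb I\{u_n\in V',\,v_n\in V''\}\Big|\le110\sum_v\sqrt{d_v}+b_N. \tag{5}
$$

The bound is free of the dimension because each kernel weight expands into inner products of bounded vectors attached to the two endpoints. The total coefficient of the expansion depends only on $h$.

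For static encoders, even a procedure that knows all labels in advance cannot do better.

**Theorem 4.2 (Optimality on every stream).** *Fix $\alpha$ and $h$, and suppose the queried unordered pairs are distinct. There are $c_{\alpha,h},C_h>0$ such that every sequence of prediction sets satisfies*

$$
\sup_{x\ \mathrm{static}}\Gamma_N(x)\ge\frac{c_{\alpha,h}}N\sum_v\sqrt{d_v},
$$

*while Algorithm 1 makes this supremum at most $C_hN^{-1}\sum_v\sqrt{d_v}$.*

For distinct queries, a vanishing gap over all static encoders is therefore possible exactly when $\sum_v\sqrt{d_v}=o(N)$. Since $\sum_v\sqrt{d_v}\le\sqrt{2|V|N}$, it suffices that the average number of queries per node diverges, however slowly.

Inductive GNNs are not static, but averaging keeps their total movement small.

**Proposition 4.3 (Inductive encoders).** *Let $x^0(v)$ be arbitrary fixed vectors in a unit ball. For $l=1,\dots,L$, let*

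$$
x_n^l(v)=\varphi_l\Big(x_n^{l-1}(v),\ \operatorname*{mean}_{u\sim v\text{ in }\mathcal G_n}x_n^{l-1}(u)\Big),
$$

*where an empty mean is zero. Suppose each $\varphi_l$ takes values in a unit ball and is $\Lambda$-Lipschitz in each argument, with $\Lambda\ge1$. If $\mathcal G_N$ has maximum degree at most $D\ge1$, then the encoder $x^L$ satisfies*

$$
P_v\le\big(3\Lambda(1+\log D)\big)^L
$$

*for every node and every arrival order.*

Fix $L,\Lambda,h$, and let the last layer return unit vectors. Theorem 4.1 then gives gap $\sqrt{|V|/N}\,\mathrm{polylog}(ND)$ for all these networks at once. Their widths, weights and input features are otherwise arbitrary.

Inequality (5) also gives coverage on subgroups defined by attributes that are never observed.

**Corollary 4.4 (Hidden measurable subgroups).** *Consider random edge streams of growing length $N$ in which nodes have types $\xi_v$ in a measurable space $\Omega$. Suppose $\mathbb E\sum_v\sqrt{d_v}=o(N)$. Suppose also that $N^{-1}\sum_n\mathrm{Law}(\xi_{u_n},\xi_{v_n})\le\rho$ for one finite measure $\rho$. Then, for every set $F$ in the product $\sigma$-algebra of $\Omega^2$,*

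$$
\mathbb E\Big|\frac1N\sum_n\epsilon_n\mathbb I\{(\xi_{u_n},\xi_{v_n})\in F\}\Big|\to0 .
$$

*The labels may depend on the types in any way.*

### 4.2 Node Classification

For an encoder of the form (2), write $B^2=\|A\|_F^2+\Delta^{-1}\sum_vw_v$.

**Theorem 4.5 (Pathwise calibration for aggregated messages).** *On every node stream with $|\mathcal N_n|\ge\Delta$, EFreeCP with the advisers (4) satisfies, simultaneously for all dimensions, encoders and bandwidths,*

$$
\Gamma_N(x)\le C\,\frac{B/h+\sqrt{\log(N+1)}}{\sqrt N}.
$$

*Conversely, let $\Delta$ and $R$ be even, and let $1\le r<R$. There is a query sequence with $|\mathcal N_n|=\Delta$, $|V|=R\Delta/2$ and $N=Rr/2$ on which every sequence of sets has*

$$
\Gamma_N(x)\ge c_{\alpha,h}\sqrt{\frac{|V|}{\Delta N}}
$$

*for some static encoder with $A=0$.*

When $|V|=O(N)$, static messages with $A=0$ give $B/\sqrt N=O(\Delta^{-1/2})$. Proposition 4.3 covers messages recomputed by earlier GNN layers.

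## 5 The Computational Threshold for Node Queries

On nearly dense graphs, the integral over (4) can be avoided.

**Theorem 5.1 (Nearly dense graphs).** *In the setting of Theorem 4.5, replace (4) by the kernel adviser for $\exp(\langle\Psi,\Psi'\rangle-1)$. The resulting polynomial-time procedure satisfies, for every encoder and every integer $J\ge1$,*

$$
\Gamma_N(x)\le CJ\Big(1+\frac{4B}h\Big)^J\sqrt{\frac{\log(N+1)}N}+\frac{h^{-J}}{\sqrt{J!}} .
$$

*In particular, if $h$ is fixed, $|V|=O(N)$ and $\Delta=N^{1-o(1)}$, then the gap tends to zero uniformly over static encoders with $A=0$.*

The converse rests on an unproved but standard assumption, a weak form of the hardness of sparse noisy parity (Feige, 2002; Alekhnovich, 2003; Feldman et al., 2015). A sample is a pair $(I,T)$, where $I$ is a uniform $q$-subset of $[R]$.

- In the *null* model, $T$ is an independent uniform sign.
- In the *planted* model, $\sigma\in\{\pm1\}^R$ is drawn uniformly once. Then $T$ equals $\sigma_I=\prod_{i\in I}\sigma_i$, flipped independently with probability $1/4$.

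**Hypothesis P.** *For every integer $s\ge2$ there is a $q$ such that no randomized polynomial-time algorithm, given $R^s$ samples, distinguishes the two models with advantage at least $1/2$ for all large $R$.*

**Theorem 5.2 (Hardness at smaller degrees).** *Assume Hypothesis P. Fix $\alpha$, $h$ and an integer $s\ge2$, and take $\theta_n\equiv1-\alpha$. There is a $c>0$ such that no randomized polynomial-time procedure achieves*

$$
\mathbb E\,\mathrm{Loss}_N\le cN\qquad\text{and}\qquad\mathbb E\,\Gamma_N(x)\le c
$$

*for all large $N$, all node streams with at most $2N$ nodes and $|\mathcal N_n|\ge N^{1-1/s}$, and each static one-dimensional encoder with $A=0$.*

On the same streams, the procedure of Theorem 4.5 has polynomially small gap and $\mathrm{Loss}_N\le1$. The obstacle is therefore computational. It separates node queries from edge queries, although the two have the same theory under a frozen encoder.

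## 6 Conclusion

Graph-localized coverage can be guaranteed for unobserved encoders, at a rate set by how often queries share nodes. For static embeddings, distinct edge queries and fixed bandwidth, a polynomial-time procedure is within a constant factor of the best possible sets on every stream. For node queries with a linear last layer, a similar guarantee exists, but under Hypothesis P it is efficient only on nearly dense graphs.

Three limitations remain. The constant in Theorem 4.1 is exponential in $h^{-2}$. Theorem 4.5 does not allow a nonlinearity after the final aggregation. Finally, we measure efficiency by pinball loss rather than by set size.

## Reproducibility Statement

The results are theoretical, and no experiments were run. Only Theorem 5.2 uses an unproved assumption.

---

# Supplementary File

## A Related Work

**Localized CP.** Lai & Raskutti (2026) localize online calibration in observed covariates, and Baghershahi et al. (2026) localize through graph structure. Ramalingam et al. (2025) derive group coverage from no-regret algorithms. Dwork et al. (2023) connect multi-group fairness with graph regularity, and (5) is an online coverage statement of that kind. We know of no earlier coverage bound that is uniform over unobserved encoders of unbounded dimension.

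**Online matrix prediction.** Hazan et al. (2012) showed how to compete efficiently with all cuts of a graph. Christiano (2014) obtained regret $O(\sqrt{|V|N})$ with a log-determinant regularizer, and Lemma B.3 is a mirror-descent form of that idea. Herbster et al. (2020) allow features on rows and columns. Dyadic features for moving comparators appear in Zhang et al. (2023). Our additions are the dimension-free kernel expansion, the bound adapted to each degree sequence, and the treatment of inductive GNNs. Lemma B.5 is the classical argument for Littlewood's mixed-norm inequality.

**Betting and hardness.** Rule (3) combines defensive forecasting (Vovk et al., 2005), betting on the scale of a prediction (Cutkosky & Orabona, 2018), and mixtures over rates (Koolen & van Erven, 2015). The sign argument in Lemma B.1 is the one used by Xu et al. (2026). Theorem 4.5 combines shifted Gaussian posteriors (Kakade & Ng, 2004) with the Fourier representation of the kernel (Rahimi & Recht, 2007). Related computational gaps from random constraint satisfaction appear in Daniely et al. (2013) and Barak & Moitra (2016).

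## B Proofs

### B.1 Proof Setup and Auxiliary Results

For a linear map into a Hilbert space, $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

**Lemma B.1 (Wealth bound).** *Rule (3) has $\mathrm{Loss}_N\le1$. For every distribution $Q$ over advisers,*

$$
\mathbb E_Q\sum_n\epsilon_np_n\le3\sqrt{N\big(\mathrm{KL}(Q\|\pi)+2\log(N+1)\big)} .
$$

*In particular, an adviser of prior mass $1/4$ has $\sum_n\epsilon_np_n\le b_N$.*

**Lemma B.2 (Clock representation).** *Let $f_1,\dots,f_m$ lie in the unit ball of a Hilbert space. Suppose $\|f_j-f_i\|^2\le\sum_{i\le t<j}\delta_t$ for $i<j$, where $\delta_t\ge0$ and $\sum_t\delta_t\le P$. Then some linear map $W$ satisfies $W\chi(j)=f_j$ for $j\le m$ and*

$$
\|W\|_F^2\le2+4P\log_2^2(2m).
$$

**Lemma B.3 (Pairwise regret).** *Run steps S1 and S3 with one matrix $\Sigma$ and step size $\eta\le1/8$, on $m$ rounds with $U_n=[\zeta_n,\zeta_n']$. For every $W$ with $\|W\zeta_n\|,\|W\zeta_n'\|\le1$ on those rounds,*

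$$
\sum_n\epsilon_n\big(\langle W\zeta_n,W\zeta_n'\rangle-p_n\big)\le\frac{\|W\|_F^2}{2\eta}+10\eta m .
$$

Call a function of two unit vectors *elementary* if it equals $\langle f(x),g(y)\rangle$, where $f,g$ map into the unit ball of a Hilbert space and

$$
\|f(x)-f(x')\|^2\le8\|x-x'\|,\qquad\|g(y)-g(y')\|^2\le8\|y-y'\| .
$$

**Lemma B.4 (Kernel expansion).** *For every dimension and every $\|a\|\le1$,*

$$
k\Big(a,\frac{\psi(x,y)}{\|\psi(x,y)\|}\Big)=\sum_ic_iF_i(x,y),\qquad\sum_i|c_i|\,2^{m_i}\le e^{7/h^2},
$$

*where $F_i$ is a product of $m_i\ge0$ elementary functions.*

**Lemma B.5 (Unavoidable imbalance).** *Let a simple graph have degrees $d_v$ and edge weights with $|\epsilon_{uv}|\ge\alpha_0$. Then some signs $\sigma_v$ satisfy*

$$
\Big|\sum_{\{u,v\}}\epsilon_{uv}\sigma_u\sigma_v\Big|\ge\frac{\alpha_0}4\sum_v\sqrt{d_v}.
$$

### B.2 Proof of the Wealth Bound and Marginal Calibration

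*Proof of Lemma B.1.* Put $\bar Z_n=\mathbb E_{\pi,\lambda}Z_n>0$. By (3), $\bar Z_1=1$ and

$$
\bar Z_{n+1}-\bar Z_n=\epsilon_n(t_n-\theta_n).
$$

Since $-\epsilon_n$ is a subgradient of $\ell(\cdot,S_n)$ at $t_n$,

$$
\mathrm{Loss}_N\le-\sum_n\epsilon_n(t_n-\theta_n)=1-\bar Z_{N+1}\le1 .
$$

A miss implies $t_n<1$, and a covered label implies $t_n\ge0$. In both cases $\epsilon_n(t_n-\theta_n)\le1$. Hence $\bar Z_{N+1}\le N+1$.

There are at most $N+1$ rates, so $\mathbb E_\pi Z_{N+1}\le(N+1)^2$ for each fixed $\lambda$. The Donsker–Varadhan inequality gives

$$
\mathbb E_Q\log Z_{N+1}\le K:=\mathrm{KL}(Q\|\pi)+2\log(N+1).
$$

Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$
\mathbb E_Q\sum_n\epsilon_np_n\le\lambda N+K/\lambda .
$$

If $K\ge N$, the claim is trivial. Otherwise $1\le K<N$, and some rate lies between $\frac12\sqrt{K/N}$ and $\sqrt{K/N}$. That rate gives $3\sqrt{NK}$. The last claim follows from $\log4\le2\log(N+1)$. ∎

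*Proof of Theorem 3.1.* Lemma B.1 gives the loss bound. Applied to the two constant advisers, it gives the marginal bound.

Consider a kernel adviser with iterates $g_n$, feature vectors $\Phi_n$ and step size $\eta=N^{-1/2}$. For $\|f\|\le1$, projection onto the ball does not increase the distance to $f$, so

$$
\|g_{n+1}-f\|^2\le\|g_n-f\|^2+2\eta\epsilon_n(p_n-\langle f,\Phi_n\rangle)+\eta^2 .
$$

Summing gives $\sum_n\epsilon_n(\langle f,\Phi_n\rangle-p_n)\le\sqrt N$. By Lemma B.1 and homogeneity, every $f$ in the RKHS satisfies

$$
\Big|\sum_n\epsilon_n\langle f,\Phi_n\rangle\Big|\le\|f\|\,(b_N+\sqrt N). \tag{6}
$$

Take $f=k(a,\cdot)$. ∎

### B.3 Proof of the Clock Representation

The function $\kappa$ is constant on each dyadic interval $I$; call its value $\kappa_I$. Let $a(I)$ be the left endpoint of $I$. If $I=[2^l,2^{l+1})$, call $I$ *maximal* and put $a'(I)=1$. Otherwise let $a'(I)$ be the left endpoint of its dyadic parent. Define

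$$
We_\emptyset=\sqrt2f_1,\qquad We_I=\sqrt{2\kappa_I}\,\big(f_{a(I)}-f_{a'(I)}\big)\quad\text{if }a(I)\le m,
$$

and $We_I=0$ otherwise. The sum defining $W\chi(j)$ telescopes to $f_j$.

Let $L=\log_2(2m)$. At most $L$ maximal intervals contribute to $\|W\|_F^2$, each by at most $2LP$. Among the other intervals, left children contribute zero. For right children of a given length, the ranges $[a'(I),a(I))$ are disjoint, so together they contribute at most $2LP$. There are at most $L$ lengths. The total is at most $2+4L^2P$. ∎

### B.4 Proof of the Pairwise Regret Bound

Work on the finitely many coordinates that are used, and put $X=I+W^\top W$. For $\Sigma\succ0$, define

$$
\mathcal D(\Sigma)=\operatorname{tr}(X\Sigma^{-1}-I)-\log\det(X\Sigma^{-1})\ge0 .
$$

Initially $\mathcal D(I)\le\|W\|_F^2$.

Fix a round, and write $U=U_n$ and $Y=U^\top XU$. Then $I\preceq Y\preceq3I$ and $Y_{12}=\langle W\zeta_n,W\zeta_n'\rangle$. Define $M'$ by $M'^{-1}=\widehat M^{-1}-\eta\epsilon_nE$. It is positive definite because $\widehat M^{-1}\succeq I/3$.

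Take an orthonormal basis beginning with the columns of $U$. In this basis, $M^{-1}$ is the Schur complement of the lower right block of $\Sigma^{-1}$. Step S3 changes only the upper left block, and it replaces this Schur complement by $M'^{-1}$. The updated matrix $\Sigma'$ is therefore positive definite, and

$$
\mathcal D(\Sigma')-\mathcal D(\Sigma)=\phi(M')-\phi(M),\qquad\phi(M):=\operatorname{tr}(YM^{-1})+\log\det M .
$$

In an eigenbasis of $M$, we have $\phi(M)=\sum_{i=1}^2(y_i/\mu_i+\log\mu_i)$. Here $\mu_i$ are the eigenvalues of $M$, and $y_i\in[1,3]$ are the diagonal entries of $Y$ in that basis. Each term decreases for $\mu_i<y_i$ and increases afterwards. Hence $\phi(\widehat M)\le\phi(M)$.

Next, $\det(I-\eta\epsilon_n\widehat ME)=1-\vartheta$, where

$$
\vartheta=2\eta\epsilon_np_n+\eta^2\epsilon_n^2\det\widehat M .
$$

Since $\det\widehat M\le9$, we have $|\vartheta|\le25\eta/8<1/2$. Using $-\log(1-\vartheta)\le\vartheta+\vartheta^2$,

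$$
\phi(M')-\phi(\widehat M)=-2\eta\epsilon_nY_{12}-\log(1-\vartheta)\le-2\eta\epsilon_n(Y_{12}-p_n)+20\eta^2 .
$$

Sum over the rounds and use $\mathcal D\ge0$. ∎

### B.5 Proof of the Kernel Expansion

Any $2$-Lipschitz map on the unit sphere satisfies the increment condition for elementary functions, because $\|x-x'\|\le2$. For unit vectors $x,y$,

$$
\|\psi(x,y)\|^2=4+G,\qquad G=\langle x\odot x,\ y\odot y\rangle .
$$

The function $G$ is elementary.

Let $\iota(t)\in L^2(\mathbb R)$ be the indicator of the interval between $0$ and $t$. Then $\|\iota(t)-\iota(t')\|^2=|t-t'|$, so

$$
|t-t'|=|t|+|t'|-2\langle\iota(t),\iota(t')\rangle .
$$

Writing $a=(a_1,a_2,a_3)$, we get

$$
\langle a,\psi\rangle=\langle a_1,x\rangle+\langle a_1,y\rangle+\langle a_2,|x|\rangle+\langle a_2,|y|\rangle-2\sum_ia_{2,i}\langle\iota(x_i),\iota(y_i)\rangle+\langle a_3\odot x,y\rangle .
$$

Each term other than the sum is the norm of its block of $a$ times an elementary function. For the sum, let $\hat a=a_2/\|a_2\|$ and take

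$$
f(x)=\big(|\hat a_i|^{1/2}\iota(x_i)\big)_i,\qquad g(y)=\big(\operatorname{sign}(\hat a_i)|\hat a_i|^{1/2}\iota(y_i)\big)_i .
$$

Cauchy–Schwarz gives $\|f(x)\|^2\le1$ and $\|f(x)-f(x')\|^2\le\|x-x'\|$, and the same holds for $g$. Thus $\langle a,\psi\rangle$ is a combination of elementary functions with total absolute coefficient

$$
2\|a_1\|+4\|a_2\|+\|a_3\|\le\sqrt{21}.
$$

The kernel weight equals

$$
e^{-(1+\|a\|^2)/2h^2}\exp\big(h^{-2}\langle a,\psi\rangle(4+G)^{-1/2}\big).
$$

Expand the exponential and the binomial series. Replacing coefficients by their absolute values and each elementary function by a variable $t$, we obtain a series dominated coefficientwise by $\exp(h^{-2}\sqrt{21}\,t(4-t)^{-1/2})$. At $t=2$ this equals $e^{\sqrt{42}/h^2}\le e^{7/h^2}$. This also proves absolute convergence. ∎

### B.6 Proof of Pathwise Edge Calibration

*Proof of Theorem 4.1.* Attach to each node $v$ two sequences $(f_{v,j})_{j\le d_v}$ and $(g_{v,j})_{j\le d_v}$ in a common Hilbert space. Suppose each satisfies the conditions of Lemma B.2 with total $P_v'$. Let $F_n=\langle f_{u_n,j},g_{v_n,j'}\rangle$, where $j,j'$ are the reading counts at round $n$.

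Let $V_i=\{v:d_v\ge2^i\}$. Every level-$i$ query has both endpoints in $V_i$, and one of its reading counts lies in $[2^i,2^{i+1})$. So level $i$ has at most $2^i|V_i|$ queries.

Apply Lemma B.2 to $f_v$ on the left copy and to $g_v$ on the right copy of each $v\in V_i$. This gives a map $W$ that represents $F_n$ on level $i$, with

$$
\|W\|_F^2\le\sum_{v\in V_i}(4+8L_v^2P_v').
$$

By Lemma B.3, the sum of $\epsilon_n(F_n-p_n)$ over level $i$ is at most

$$
32\cdot2^{i/2}\sum_{v\in V_i}(1+L_v^2P_v').
$$

We have $\sum_{i:2^i\le d_v}2^{i/2}\le(2+\sqrt2)\sqrt{d_v}$. Sum over the levels, apply Lemma B.1, and repeat with $-g$. This yields

$$
\Big|\sum_n\epsilon_nF_n\Big|\le110\sum_v\sqrt{d_v}\,(1+L_v^2P_v')+b_N . \tag{7}
$$

Taking $f$ and $g$ to be the indicators of $V'$ and $V''$ proves (5).

A product of $m$ elementary functions factors through the tensor products of their maps. These lie in a unit ball, and by telescoping their squared increments are at most $8m^2\|x-x'\|$. Along the embeddings of $v$, the conditions of Lemma B.2 therefore hold with $\delta_t=8m^2\|x_{v,t+1}-x_{v,t}\|$. So (7) applies with $P_v'=8m^2P_v$.

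Since $1+m^2\le2^{m+1}$, the right side of (7) is then at most $C2^m(\sum_vw_v\sqrt{d_v}+b_N)$. Sum over the expansion in Lemma B.4. ∎

*Proof of Proposition 4.3.* Insert nodes as isolated vertices, and insert edges one at a time. This refinement can only increase path lengths. Let $P^l$ be the largest total movement of a layer-$l$ embedding, and let $H=1+\log D$.

The arrival of a node's $j$th neighbor moves its neighborhood mean by at most $2/j$. Later movements of that neighbor enter the mean with weight at most $1/j$. The mean therefore moves by at most $H(2+P^{l-1})$ in total. Hence

$$
1+P^l\le1+\Lambda P^{l-1}+\Lambda H(2+P^{l-1})\le3\Lambda H(1+P^{l-1}).
$$

Iterate from $P^0=0$. ∎

*Proof of Corollary 4.4.* Given $\delta>0$, choose a finite disjoint union $F'$ of measurable rectangles with $\rho(F\triangle F')\le\delta$. Replacing $F$ by $F'$ changes the expectation by at most $\delta$. Each rectangle defines two node sets, so by (5) it contributes $o(1)$. Let $N\to\infty$ and then $\delta\to0$. ∎

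### B.7 Proof of Optimality on Every Stream

*Proof of Lemma B.5.* Take a maximum cut $(V',V'')$. Every vertex has at least half of its edges across the cut. Name the sides so that $V'$ carries at least half of $\sum_v\sqrt{d_v}$.

Choose independent uniform signs on $V''$. Then choose each sign on $V'$ to make that vertex's crossing contribution nonnegative. Khintchine's inequality states that $\mathbb E|\sum_ic_i\sigma_i|\ge\|c\|_2/\sqrt2$. So the expected crossing sum is at least

$$
\frac{\alpha_0}2\sum_{v\in V'}\sqrt{d_v}\ge\frac{\alpha_0}4\sum_v\sqrt{d_v}.
$$

Fix signs attaining this bound. Negating all signs on $V'$ negates the crossing sum and preserves the remaining sum. One of the two assignments proves the claim. ∎

*Proof of Theorem 4.2.* Any prediction sets have $|\epsilon_n|\ge\min(\alpha,1-\alpha)$. Use the signs from Lemma B.5 as a one-dimensional encoder. For the anchors $a_\pm=(0,0,\pm1)$,

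$$
k(a_+,z_n)-k(a_-,z_n)=2e^{-1/h^2}\sinh\!\Big(\frac1{\sqrt5\,h^2}\Big)\sigma_{u_n}\sigma_{v_n}.
$$

This gives the lower bound.

For the upper bound, put $\mathcal S=\sum_v\sqrt{d_v}$. Nodes with $d_v\le\sqrt N$ meet at most $N^{1/4}\mathcal S$ queries. There are at most $\mathcal S/N^{1/4}$ other nodes. Since the pairs are distinct,

$$
N\le N^{1/4}\mathcal S+\frac{\mathcal S^2}{2\sqrt N}.
$$

Hence $\mathcal S\ge N^{3/4}/2$ and $b_N\le C\mathcal S$. Apply Theorem 4.1 with $w_v=1$. ∎

### B.8 Proof of Pathwise Node Calibration

*Proof of Theorem 4.5.* Apply Lemma B.2 to each node's embeddings, with $\delta_t=2\|x_{v,t+1}-x_{v,t}\|$. This gives maps $W_v$ with $\|W_v\|_F^2\le8w_v$. The map $W=\sqrt2\,(A,\ \Delta^{-1/2}(W_v)_v)$ then satisfies

$$
z_n=W\Psi_n,\qquad\|W\|_F\le4B. \tag{8}
$$

Fix a finitely supported vector $g_0$ and a phase $\beta$. Let $Q$ use this phase and draw $g$ from $\mathcal N(g_0,I)$. Then

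$$
\mathrm{KL}(Q\|\pi)\le\tfrac12\|g_0\|^2+\log16,\qquad\mathbb E_Q\,p_n=e^{-1/2}\cos(\langle g_0,\Psi_n\rangle+\beta).
$$

The second identity holds because Gaussian averaging multiplies the cosine by $e^{-\|\Psi_n\|^2/2}$. Apply Lemma B.1 for all four phases. It gives, simultaneously for every $g_0$,

$$
\Big|\sum_n\epsilon_ne^{\mathrm i\langle g_0,\Psi_n\rangle}\Big|\le C\sqrt N\big(\|g_0\|+\sqrt{\log(N+1)}\big). \tag{9}
$$

For $\omega\sim\mathcal N(0,h^{-2}I_d)$,

$$
k(a,z_n)=\mathbb E_\omega\, e^{-\mathrm i\langle\omega,a\rangle}e^{\mathrm i\langle W^\top\omega,\Psi_n\rangle},\qquad\mathbb E\|W^\top\omega\|^2=\frac{\|W\|_F^2}{h^2}. \tag{10}
$$

Average (9) over $g_0=W^\top\omega$ and use (8). This proves the upper bound.

For the converse, form $R$ clusters of $\Delta/2$ nodes, and take a simple $r$-regular graph on the clusters. Each of its $N$ edges yields a new query node adjacent to all nodes of the two corresponding clusters. Give every node in cluster $i$ the message $\sigma_i$ from Lemma B.5. Then $z_n=(\sigma_i+\sigma_j)/2\in\{-1,0,1\}$, and $\sigma_i\sigma_j=2z_n^2-1$.

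The RBF Gram matrix on distinct points is invertible. So $2z^2-1$ is, on these three points, a fixed linear combination of three kernel weights. Lemma B.5 now gives

$$
\Gamma_N(x)\ge\frac{c_{\alpha,h}}{\sqrt r}=c_{\alpha,h}\sqrt{\frac{|V|}{\Delta N}} .\qquad∎
$$

### B.9 Proof of the Computational Threshold

*Proof of Theorem 5.1.* In (10), replace the second exponential by its Taylor polynomial of degree $J-1$, and take real parts. A standard normal variable has $j$th absolute moment at most $\sqrt{j!}$. Since $\|z_n\|\le1$, the error in each round is at most $h^{-J}/\sqrt{J!}$.

The variable $\|W^\top\omega\|^2$ equals $\|W\|_F^2/h^2$ times a convex combination of squared standard normals. By Jensen's inequality,

$$
\mathbb E\|W^\top\omega\|^j\le(4B/h)^j\sqrt{j!}.
$$

The kernel $\exp(\langle\Psi,\Psi'\rangle-1)$ has feature map $e^{-1/2}(\Psi^{\otimes j}/\sqrt{j!})_{j\ge0}$. So $\langle g_0,\cdot\rangle^j$ has RKHS norm at most $\sqrt{e\,j!}\,\|g_0\|^j$. The truncated function therefore has norm at most $\sqrt e\,J(1+4B/h)^J$, and (6) gives the stated bound.

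For the last claim, note that $B=N^{o(1)}$. Let $N\to\infty$ with $J$ fixed, and then let $J\to\infty$. ∎

*Proof of Theorem 5.2.* Take $q$ from Hypothesis P. Suppose such a procedure exists for a constant $c$ that we choose below. Put $\theta=1-\alpha$, $\mu=\alpha(1-\alpha)$ and $m=\lceil1/c\rceil$.

**The stream.** We are given $N=R^s$ samples $(I_n,T_n)$. Start with $R$ clusters of $R^{s-1}$ nodes each. Query $n$ is a new node adjacent to all nodes of the clusters in $I_n$. There are $2N$ nodes in total, and each query has $qN^{1-1/s}$ neighbors.

Use $m$ classes with scores $s_n(y)=y/m$. Let $Y_n$ be the maximum of two fresh uniform variables on $[0,1]$ if $T_n=1$, and their minimum otherwise. The label is $\lceil mY_n\rceil$. For $t\in[0,1]$,

$$
\mathbb P(Y_n>t\mid T_n)=1-t+T_n\,t(1-t).
$$

Replacing $Y_n$ by $S_n=\lceil mY_n\rceil/m$ changes this probability by at most $2/m$. It changes any pinball loss by at most $1/m$.

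**The test.** Run the procedure, and let $\tau_n$ be $t_n$ clipped to $[0,1]$. Clipping preserves $\epsilon_n$ and does not increase the loss. Declare "planted" when

$$
\bar\tau:=\frac1N\sum_n|\tau_n-\theta|>\frac\mu{10}.
$$

This test runs in time polynomial in $R$.

**Null model.** Here $Y_n$ is uniform and independent of $\tau_n$. So

$$
\mathbb E[\ell(\tau_n,Y_n)-\ell(\theta,Y_n)\mid\tau_n]=\tfrac12(\tau_n-\theta)^2 .
$$

The loss guarantee gives $\mathbb E\bar\tau^2\le2c+4/m\le6c$. The test therefore errs with probability at most $600c/\mu^2$.

**Planted model.** Give the nodes of cluster $i$ the message $\sigma_i$. Then $z_n=q^{-1}\sum_{i\in I_n}\sigma_i$ takes $q+1$ possible values in $[-1,1]$, and it determines $\sigma_{I_n}$. By invertibility of the Gram matrix on these values,

$$
\Big|\frac1N\sum_n\epsilon_n\sigma_{I_n}\Big|\le C_{q,h}\,\Gamma_N(x). \tag{11}
$$

Condition on $\sigma$, the past, $I_n$ and $\tau_n$. The conditional mean of $T_n$ is $\sigma_{I_n}/2$. The conditional mean of $\epsilon_n\sigma_{I_n}$ is therefore at least

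$$
\frac\mu2-2|\tau_n-\theta|-\frac2m .
$$

The realized average differs from the average of these conditional means by a martingale average of variance at most $1/N$.

Take $c\le\mu/20$, so that $2/m\le\mu/10$. Outside an event of probability $o(1)$, the inequality $\bar\tau\le\mu/10$ forces the left side of (11) to be at least $\mu/10$. By Markov's inequality and the gap guarantee, the test errs with probability at most $10C_{q,h}c/\mu+o(1)$.

Choose $c$ so that both $600c/\mu^2$ and $10C_{q,h}c/\mu$ are at most $1/5$. The test then has advantage at least $3/5-o(1)$, which contradicts Hypothesis P. ∎
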